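# Damped Transients and the Least Loss in Self-optimizing Control of Markov Chains

Claude

*Autonomous unpublished manuscript*

Finite controlled Markov chains with a one-dimensional parameter are studied. The parameter approaches its limit along an unknown superposition of damped oscillations whose damping ratios are bounded away from zero. For smooth identifiable chains with a nondegenerate optimal control, one certainty equivalence control loses at most $(\Lambda+o(1))\ln^3N$ of the expected reward in $N$ steps. The constant $\Lambda$ is found explicitly, and no control improves on it for all such transients.

## 0. Summary

Mandl and Hübner [9] let the parameter $\beta_n$ of a controlled Markov chain converge to a limit $\alpha_0$. They investigated when the certainty equivalence controls of [8] retain the best asymptotic distribution of the reward. This is so if the transient has a known, regularly varying shape with exponent $-g$, $0<g<\frac12$. If $g>\frac14$, such a transient may even be neglected.

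Usually the shape of a transient is not known. What is known is that it consists of damped modes,

$$\beta_n=\alpha_0+\operatorname{Re}\int e^{-ns}\mu(ds).\tag{1}$$

We ask what it costs the controller not to know $\alpha_0$ and $\mu$. There may be infinitely many modes. We suppose that each has damping ratio $\operatorname{Re}s/|s|\ge\rho>0$, that their total amplitude is bounded, and that the modes with $|s|\le t$ have total amplitude $O(t^g)$, where $0\le g<\frac12$. For a smooth identifiable chain with a nondegenerate optimal control (Assumptions 1–3), the answer is

$$\Lambda\ln^3N,\qquad \Lambda=\frac{\kappa}{J}\cdot\frac{(1-2g)^2}{12\pi\arcsin\rho}.\tag{2}$$

Here $J$ is the Fisher information of [9], and $\kappa$ is the loss per step and per squared error in the parameter.

The precise statement is Proposition 3. One control, which uses none of $\alpha_0,\rho,g$, keeps the loss asymptotically below (2) for every such transient. For a certain random transient, every control loses at least as much, almost surely. If $g>0$, then (2) is also the minimax loss. The proof has two parts. Section 2 shows that a unit of metric entropy of a family of transients costs $2\kappa/J$ units of reward. Section 3 computes the entropy of the damped transients.

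For a constant parameter, exact logarithmic losses go back to Lai [7]. If the parameter is only known to have bounded variation, the available bounds are powers of $N$, both in control [15] and in forecasting [3]. Polylogarithmic upper bounds are known for predicting linear systems with restricted spectra [12], [10]; these concern other models and give no asymptotic constant. For Laplace transforms, the order $|\ln\varepsilon|^3$ of the entropy was found in [4]. The $L_2$ constant for the associated integral operator is given in [2], and our value for $\rho=1$ agrees with it. To our knowledge, the exact passage from entropy to loss for a moving parameter, the dependence on $\rho$, and the law (2) are new.

Several tools are borrowed. The relation between entropy and cumulative relative entropy is that of [5]; see [1] for recent exact constants under logarithmic loss. Lower bounds valid for almost all parameters follow the idea of [11], and posterior concentration by tests is due to [13]. Lemma 3 adapts the method of [6]. The modes in Lemma 4 have the tapered spacing familiar from rational approximation [14].

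Our hypotheses on the chain are stronger than those of [9]. In particular, they exclude finite control sets. The control we construct is not claimed to be efficiently computable.

## 1. Fundamentals

We keep the notation of [9]. The state $X_n$ ranges in a finite set $I$, and its initial distribution is fixed. A control $Z$ selects $Z_n=z_n(X_0,\dots,X_n)$ from a compact set $\boldsymbol Z\subset R^q$. The sequence $\beta=\{\beta_n,\ n\ge0\}$ takes values in a compact interval $A$. A transition from $X_n=i$ to $k$ has probability $p(i,k;Z_n,\beta_n)$ and earns $c(i,k;Z_n,\beta_n)$. The reward from the first $N$ transitions is $C_N$, and $\mathscr F_n$ is generated by $X_0,\dots,X_n$. The *loss* is measured against a controller who knows the whole sequence $\beta$:

$$R_N(Z,\beta)=\sup_{Z'}E^{Z'}_\beta C_N-E^Z_\beta C_N.\tag{3}$$

**Assumption 1.** The functions $p$ and $c$ are twice continuously differentiable in $(z,\alpha)$ on a neighbourhood of $\boldsymbol Z\times A$. Each $p(i,k;\cdot,\cdot)$ is either identically zero or positive on $\boldsymbol Z\times A$, and the transition matrices are irreducible.

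**Assumption 2.** There is $c_0>0$ such that, for all $\mathbf z:I\to\boldsymbol Z$ and $\alpha,\alpha'\in A$,

$$\sum_{i,k}|p(i,k;\mathbf z(i),\alpha)-p(i,k;\mathbf z(i),\alpha')|\ge c_0|\alpha-\alpha'|.$$

By [9, Sections 1 and 2] there are continuous functions $\Theta(\alpha)$ and $w_i(\alpha)$, with $w_{i_0}=0$ for a fixed state $i_0$, such that

$$\Phi(i,z,\alpha)=\sum_kp(i,k;z,\alpha)\big(c(i,k;z,\alpha)+w_k(\alpha)\big)-w_i(\alpha)-\Theta(\alpha)$$

satisfies $\max_z\Phi(i,z,\alpha)=0$. We fix a maximizer $\mathbf z(i,\alpha)$.

**Assumption 3.** The point $\alpha_0$ is interior to $A$. For each $i$, the maximizer of $\Phi(i,\cdot,\alpha_0)$ is unique and interior to $\boldsymbol Z$, and the Hessian there is negative definite. The constant $\kappa$ defined below is positive.

Let $|x|_i^2$ be the quadratic form of minus this Hessian. Consider the equations $\Phi=0$, $\nabla_z\Phi=0$ for the unknowns $(\Theta,w,\mathbf z)$. Their Jacobian at $\alpha_0$ is block triangular, and its diagonal blocks are invertible by irreducibility and Assumption 3. Hence $\Theta,w,\mathbf z$ are continuously differentiable near $\alpha_0$. It follows that

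$$|\mathbf z(i,\alpha)-\mathbf z(i,\alpha_0)|\le\text{const.}\,|\alpha-\alpha_0|,\qquad\alpha\in A,\tag{4}$$

$$-\Phi(i,z,\alpha)=(\tfrac12+o(1))\,|z-\mathbf z(i,\alpha)|_i^2\quad\text{as }(z,\alpha)\to(\mathbf z(i,\alpha_0),\alpha_0).\tag{5}$$

Let $\pi_i$ be the stationary distribution at $\alpha_0$ under $\mathbf z(\cdot,\alpha_0)$. With primes denoting derivatives in $\alpha$, put

$$\kappa_i=\tfrac12|\mathbf z'(i,\alpha_0)|_i^2,\qquad J_i=\sum_k\frac{p'(i,k;\mathbf z(i,\alpha_0),\alpha_0)^2}{p(i,k;\mathbf z(i,\alpha_0),\alpha_0)},$$

$$\kappa=\sum_i\pi_i\kappa_i,\qquad J=\sum_i\pi_iJ_i.$$

Sums over $k$ extend over the possible transitions. Assumption 2 gives $J>0$. Assumptions 1–3 are in force throughout.

A family of $A$-valued sequences is called *regular* if $\beta_n\to\alpha_0$ uniformly on it, and if $(n+1)|\beta_{n+1}-\beta_n|$ and $\sum_n|\beta_{n+1}-\beta_n|$ are uniformly bounded. The letter $K$ denotes constants that may depend on the chain, on $\alpha_0$ and on the family. They do not depend on time, on the control or on the member of the family. Further dependence is shown by a subscript.

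Write $\Phi_n=\Phi(X_n,Z_n,\beta_n)\le0$. By [9, Proposition 3], uniformly on a regular family,

$$C_N-\sum_{n<N}\Theta(\beta_n)=M_N+\sum_{n<N}\Phi_n+O(1),\tag{6}$$

where $M_N$ is a martingale with mean zero. The control $\mathbf z(X_n,\beta_n)$ makes all $\Phi_n$ vanish, so

$$R_N(Z,\beta)=-\sum_{n<N}E^Z_\beta\Phi_n+O(1).\tag{7}$$

Let $D(\cdot\|\cdot)$ denote relative entropy, and let $\|x\|_N^2=\sum_{n<N}|x_n|^2$. For probability vectors $p,q$ that have the same support and are bounded below on it,

$$D(p\|q)=\frac12\sum_k\frac{(q_k-p_k)^2}{p_k}+O(|q-p|^3),\qquad\sum_k\frac{p_k^2}{q_k}\le1+K|q-p|^2.\tag{8}$$

Hence, for any control and two sequences $\beta,\gamma$, we have on $\mathscr F_N$

$$D(P_\beta\|P_\gamma)\le K\|\beta-\gamma\|_N^2,\qquad E_\gamma\Big(\frac{dP_\beta}{dP_\gamma}\Big)^2\le e^{K\|\beta-\gamma\|_N^2}.\tag{9}$$

**Lemma 1.** Let $f:I\to R$ and $\bar f=\sum_i\pi_if(i)$. Put $d_n=|Z_n-\mathbf z(X_n,\alpha_0)|+|\beta_n-\alpha_0|$. If $u_n$ is $\mathscr F_n$-measurable and $0\le u_n\le(\operatorname{diam}A)^2$, then

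$$\Big|\sum_{n<N}E^Z_\beta\,(f(X_n)-\bar f)u_n\Big|\le K_f+K_f\sum_{n<N}E^Z_\beta\big(|u_{n+1}-u_n|+u_nd_n\big).$$

*Proof.* Solve $h-Ph=f-\bar f$, where $P$ is the optimal transition matrix at $\alpha_0$. Then

$$f(X_n)-\bar f=h(X_n)-E^Z_\beta\{h(X_{n+1})\mid\mathscr F_n\}+O(d_n).$$

Multiply by $u_n$, take expectations and sum by parts. □

## 2. General results for regular transients

Let $\Gamma$ be the set of $A$-valued sequences satisfying

$$|\gamma_{n+1}-\gamma_n|\le(n+1)^{-9/10},\qquad n=0,1,\dots.\tag{10}$$

A probability distribution $\nu$ on a countable subset of $\Gamma$ defines a certainty equivalence control by

$$\nu_n(\gamma)\propto\nu(\gamma)\prod_{m<n}p(X_m,X_{m+1};Z_m,\gamma_m),\qquad \hat\beta_n=\sum_\gamma\nu_n(\gamma)\gamma_n,\qquad Z_n=\mathbf z(X_n,\hat\beta_n).\tag{11}$$

Its analysis needs a crude auxiliary estimate of the current parameter.

**Lemma 2.** Let $\delta_n=n^{-4/15}$. For every control $Z$ there are $\mathscr F_n$-measurable variables $\alpha_n^*$ with the following property. If an $A$-valued sequence $\gamma$ satisfies (10) with an additional factor $K_0$ on the right, then

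$$P^Z_\gamma(|\alpha_n^*-\gamma_n|>\delta_n)\le K\exp(-n^{1/15}/K),$$

where $K$ depends on $\gamma$ only through $K_0$.

*Proof.* We may take $n$ large. Put $\ell=\lfloor n^{3/5}\rfloor$. For $n-\ell\le m<n$ we have $|\gamma_m-\gamma_n|\le Kn^{-3/10}=o(\delta_n)$. Set

$$V(a)=\prod_{m=n-\ell}^{n-1}\frac{p(X_m,X_{m+1};Z_m,a)}{p(X_m,X_{m+1};Z_m,\gamma_m)}.$$

Let $\alpha_n^*$ maximize the numerator over a grid of mesh $1/n$ in $A$, and let $a_0$ be the grid point nearest to $\gamma_n$. By (8),

$$EV(a_0)^{-1}\le(1+Kn^{-3/5})^\ell\le K.$$

Now let $|a-\gamma_n|>\delta_n$. Apply Assumption 2 with each $\mathbf z(i)$ chosen to minimize the $i$th row sum. This gives a state $i$ whose transition laws under $a$ and $\gamma_n$ are at distance at least $c_0\delta_n/|I|$ for every $z$. At that state, for all $z$ and all $m$ in the window,

$$\sum_k\sqrt{p(i,k;z,a)\,p(i,k;z,\gamma_m)}\le1-\delta_n^2/K.$$

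At the other states this sum is at most 1. From any state, a path of at most $|I|-1$ steps leads to $i$, and its transition probabilities are bounded below. So each group of $|I|$ consecutive factors of $V(a)^{1/2}$ has conditional expectation at most $1-\delta_n^2/K$. Since $\ell\delta_n^2\sim n^{1/15}$,

$$P(V(a)\ge V(a_0))\le E\Big(\frac{V(a)}{V(a_0)}\Big)^{1/4}\le\big(EV(a)^{1/2}\big)^{1/2}\big(EV(a_0)^{-1}\big)^{1/4}\le Ke^{-n^{1/15}/K}.$$

Sum over the $O(n)$ grid points. □

**Proposition 1.** Let $\mathscr B$ be a regular family, let $r$ be a constant, and let $h_N\to\infty$, $h_N=o(N^{1/15})$. Suppose that for each $\beta\in\mathscr B$ and each $N$ there is $\gamma^N$ with

$$\nu(\gamma^N)\ge e^{-h_N},\qquad\|\gamma^N-\beta\|_N\le r.$$

Then under the control (11), $\hat\beta_n\to\alpha_0$ almost surely for each $\beta\in\mathscr B$, and

$$\sup_{\beta\in\mathscr B}R_N(Z,\beta)\le\Big(\frac{2\kappa}J+o(1)\Big)h_N.$$

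*Proof.* In this proof $K$ may also depend on $r$ and $\{h_N\}$. Write $E=E^Z_\beta$ and

$$e_n=\hat\beta_n-\beta_n,\qquad v_n=\sum_\gamma\nu_n(\gamma)(\gamma_n-\beta_n)^2\ge e_n^2,\qquad S_N=\sum_{n<N}Ee_n^2.$$

We show first that

$$\sum_nEv_n^2\le K.\tag{12}$$

Let $Y_n=\nu_n\{\gamma:|\gamma_n-\alpha_n^*|>\delta_n\}$. By Bayes' formula and Lemma 2,

$$\sum_\gamma\nu(\gamma)E_\gamma Y_n=\sum_\gamma\nu(\gamma)P_\gamma(|\gamma_n-\alpha_n^*|>\delta_n)\le Ke^{-n^{1/15}/K}.$$

Retain only the term $\gamma=\gamma^n$, and pass to $P_\beta$ by Schwarz's inequality and (9). Since $Y_n^2\le Y_n$, this gives

$$(EY_n)^2\le K\exp(h_n-n^{1/15}/K).$$

Moreover $v_n\le4\delta_n^2+KY_n$ unless $|\alpha_n^*-\beta_n|>\delta_n$, and Lemma 2 applies to $\beta$. Hence $Ev_n^2\le Kn^{-16/15}$. This proves (12), and with it the almost sure convergence.

Next, put

$$p_n(k)=p(X_n,k;Z_n,\beta_n),\qquad q_n(k)=\sum_\gamma\nu_n(\gamma)p(X_n,k;Z_n,\gamma_n).$$

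For each $\varepsilon>0$ and all $n\ge n_\varepsilon$,

$$|\Phi_n+\kappa_{X_n}e_n^2|+\big|D(p_n\|q_n)-\tfrac12J_{X_n}e_n^2\big|\le\varepsilon e_n^2+K_\varepsilon v_n^2.\tag{13}$$

For the first term this follows from (5) when $|e_n|$ is below a small threshold. Above the threshold, $v_n^2$ is bounded away from zero and the estimate is trivial.

For the second term, Taylor's formula gives $q_n-p_n=p_n'e_n+O(v_n)$, and (4) gives $d_n\le K(|e_n|+|\beta_n-\alpha_0|)$. By (8) the term is therefore

$$O\big(|e_n|v_n+v_n^2+e_n^2|\beta_n-\alpha_0|\big).$$

It remains to use $|e_n|v_n\le\varepsilon e_n^2+v_n^2/\varepsilon$.

To average over the states we estimate the increments of $e_n$. We have

$$\sum_\gamma\nu_{n+1}(\gamma)\gamma_n-\hat\beta_n=\frac{\operatorname{Cov}_{\nu_n}\big(\gamma_n,\ p(X_n,X_{n+1};Z_n,\gamma_n)\big)}{q_n(X_{n+1})}=O(v_n).$$

With (10) this yields $|e_{n+1}-e_n|\le K(v_n+(n+1)^{-9/10})$. So for large $n$,

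$$|e_{n+1}^2-e_n^2|+e_n^2d_n\le\varepsilon e_n^2+K_\varepsilon\big(v_n^2+(n+1)^{-9/5}\big).$$

Apply Lemma 1 with $u_n=e_n^2$, taking $f(i)=\kappa_i$ and then $f(i)=J_i$. Together with (7), (12) and (13), it shows that for every $\varepsilon>0$

$$R_N\le(\kappa+\varepsilon)S_N+K_\varepsilon,\qquad(\tfrac12J-\varepsilon)S_N\le\sum_{n<N}ED(p_n\|q_n)+K_\varepsilon.$$

By the chain rule, the last sum equals $D(P_\beta\,\|\sum_\gamma\nu(\gamma)P_\gamma)$ on $\mathscr F_N$. This is at most

$$h_N+D(P_\beta\|P_{\gamma^N})\le h_N+Kr^2.$$

The assertion follows. □

The factor $2\kappa/J$ cannot be lowered, even by controls that depart from the optimal one in order to gain information.

**Proposition 2.** Let $\Pi$ be a probability distribution carried by a regular family. Let $h_N\to\infty$ and $h_N=o(r_N^2)$, and suppose that for large $N$

$$\Pi\{\beta:\|\beta-y\|_N\le r_N\}\le e^{-h_N},\qquad y\in R^N.$$

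Then for each $0<\varepsilon<1$ there is $N_0$ such that, for $N\ge N_0$ and every control $Z$,

$$\Pi\Big\{\beta:R_N(Z,\beta)\le(1-\varepsilon)\frac{2\kappa}Jh_N\Big\}\le e^{-\varepsilon h_N/2}.$$

*Proof.* Let $\beta$ be drawn from an arbitrary distribution $\Pi'$ on the family, and let $E$ refer to the joint law of $\beta$ and the trajectory. Put

$$m_n=E\{\beta_n\mid\mathscr F_n\},\quad u_n=\operatorname{Var}\{\beta_n\mid\mathscr F_n\},\quad S=\sum_{n<N}Eu_n,\quad R=-\sum_{n<N}E\Phi_n.$$

Let $T$ be the mutual information between $\beta$ and $(X_0,\dots,X_N)$. We claim that for each small $\tau>0$

$$R\ge\kappa S-K\tau(S+R)-K_\tau,\qquad T\le\tfrac12JS+K\tau(S+R)+K_\tau,\tag{14}$$

with constants independent of $\Pi'$ and $Z$.

We shall choose $\eta\le\tau$ and then $\delta\le\eta$. Consider only $n$ so large that $|\beta_n-\alpha_0|\le\delta$ on the whole family. The earlier terms are absorbed in $K_\tau$. Let

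$$D_n=\{|Z_n-\mathbf z(X_n,\alpha_0)|\le\eta\}\in\mathscr F_n.$$

Given $\mathscr F_n$, let $\tilde\beta_n$ be an independent copy of $\beta_n$, and write $i=X_n$. If $\eta$ is small enough, then by (5) we have on $D_n$

$$\begin{aligned}E\{-\Phi_n\mid\mathscr F_n\}&\ge\tfrac{1-\tau}2E\{|Z_n-\mathbf z(i,\beta_n)|_i^2\mid\mathscr F_n\}\\&\ge\tfrac{1-\tau}4E\{|\mathbf z(i,\beta_n)-\mathbf z(i,\tilde\beta_n)|_i^2\mid\mathscr F_n\}\ge(\kappa_i-K\tau)u_n.\end{aligned}$$

The middle step uses the fact that a mean square deviation is at least the variance.

Outside $D_n$, uniqueness of the maximizer gives $-\Phi_n\ge c(\eta)>0$ for all sufficiently small $\delta$. Take also $\delta^2\le\tau c(\eta)$. Since $u_n\le\delta^2$,

$$\sum_nEu_n\chi_{D_n^c}\le\tau R,\tag{15}$$

where $\chi$ denotes the indicator.

The conditional information supplied by $X_{n+1}$ is at most

$$E\,D\big(p(X_n,\cdot\,;Z_n,\beta_n)\,\|\,p(X_n,\cdot\,;Z_n,m_n)\big),$$

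because the conditional law of $X_{n+1}$ given $\mathscr F_n$ minimizes the mean relative entropy. By (8) this is at most

$$E\big(\tfrac12J_{X_n}+K\tau+K\chi_{D_n^c}\big)u_n.$$

It remains to average over the states. The conditional law of $\beta$ given $\mathscr F_{n+1}$ has a density between $1-K\delta$ and $1+K\delta$ with respect to its law given $\mathscr F_n$. A variance is a minimum of mean square deviations, so $u_n'=\operatorname{Var}\{\beta_n\mid\mathscr F_{n+1}\}$ satisfies $|u_n'-u_n|\le K\delta u_n$. By regularity, $|\sqrt{u_{n+1}}-\sqrt{u_n'}|\le K/(n+1)$. Hence

$$|u_{n+1}-u_n|+u_nd_n\le K\tau u_n+Ku_n\chi_{D_n^c}+K_\tau(n+1)^{-2}.$$

The $u_n$ are functions of the trajectory alone. We may therefore apply Lemma 1 for each fixed $\beta$ and integrate over $\Pi'$. With (15) this proves (14). Consequently

$$S\le K(R+1),\qquad T\le\Big(\frac J{2\kappa}+K\tau\Big)R+K_\tau.$$

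Suppose now that the asserted inequality fails for some $Z$ and $N$. Let $\Pi'$ be $\Pi$ conditioned on the set in question. By (7), $R\le(1-\varepsilon)(2\kappa/J)h_N+K$. Thus $S=O(h_N)$ and

$$T\le(1-\varepsilon+o(1))h_N.$$

The event $\{\|\beta-m\|_N\le r_N\}$ has probability at least $1-S/r_N^2=1-o(1)$ under the joint law. Under the product of the marginals its probability is at most $e^{-(1-\varepsilon/2)h_N}$. Monotonicity of relative entropy gives

$$T\ge(1-o(1))(1-\varepsilon/2)h_N-\ln2.$$

All estimates are uniform in $Z$, and the two bounds on $T$ are incompatible for large $N$. □

## 3. Entropy of damped transients

Let $0<\rho\le1$, $0\le g<\frac12$ and $B>0$. Denote by $\mathscr D(\rho,g,B)$ the set of sequences

$$f_n=\operatorname{Re}\int e^{-ns}\mu(ds),$$

where $\mu$ is a complex measure on the sector $\{s\ne0:\operatorname{Re}s\ge\rho|s|\}$ such that

$$|\mu|\{|s|\le t\}\le B\min(1,t^g),\qquad t>0.\tag{16}$$

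For $g=0$ this only bounds the total amplitude, and $f_n$ may tend to zero arbitrarily slowly. For $g>0$ the class contains small multiples of $(n+1)^{-g}$.

Integration by parts in (16) gives

$$\int e^{-x|s|}\,|\mu|(ds)\le B\min(1,x^{-g}),\qquad x>0.\tag{17}$$

Furthermore

$$|f_{n+1}-f_n|\le\int\min(2,|s|)\,e^{-n\rho|s|}\,|\mu|(ds).$$

So $(n+1)|f_{n+1}-f_n|$ and $\sum_n|f_{n+1}-f_n|$ are bounded in terms of $\rho$ and $B$. Each $A$-valued sequence $\alpha_0+f$ therefore forms a regular family by itself. If $g>0$, all of them together form a regular family, by (17).

In this section we write

$$L=\ln N,\qquad a=\tfrac12-g,\qquad\varphi=\arcsin\rho,\qquad H_N=\frac{a^2L^3}{6\pi\varphi}.\tag{18}$$

Note that $(2\kappa/J)H_N=\Lambda\ln^3N$.

**Lemma 3.** The set $\mathscr D(\rho,g,B)$ can be covered by $\exp((1+o(1))H_N)$ balls of radius 1 in the norm $\|\cdot\|_N$.

*Proof.* Fix $0<\psi<\varphi$; constants may depend on $\psi$. The function

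$$F(t)=\tfrac12\int e^{-ts}\mu(ds)+\tfrac12\int e^{-t\bar s}\bar\mu(ds)$$

is analytic for $|\arg t|<\varphi$. It is real and bounded by $B$ on the positive axis, and $F(n)=f_n$. For $|\arg t|\le\psi$, both $ts$ and $t\bar s$ have real part at least $|t||s|\sin(\varphi-\psi)$. Hence $|F(t)|\le K|t|^{-g}$ there, by (17).

Cover $[0,L)$ by the intervals $[x,x+T]$, where $T=\sqrt L$ and $x=0,T,2T,\dots<L$. For one such interval put $P=T+\ln L$ and

$$\omega(y)=\exp(-e^{x-y}-e^{y-x-T}),\qquad\tilde F(y)=\sum_{j=-\infty}^\infty F(e^{y+jP})\,\omega(y+jP).$$

In the strip $|\operatorname{Im}y|\le\psi$ we have $|\omega(y)|\le\omega(\operatorname{Re}y)^{\cos\psi}$. So $\tilde F$ is analytic there, has period $P$, and is bounded by $Ke^{-gx}$. Its Fourier coefficients therefore satisfy

$$|\tilde F_k|\le K\exp(-gx-2\pi\psi|k|/P),\qquad\tilde F_{-k}=\overline{\tilde F_k}.$$

For $y\in[x,x+T]$ and $j\ne0$, the point $y+jP$ lies at distance at least $\ln L+(|j|-1)P$ from the interval. Hence on the interval

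$$|\tilde F(y)-F(e^y)\omega(y)|\le K/N,\qquad\omega(y)\ge e^{-2}.$$

Discard the coefficients with $|k|>PL/\psi$. This changes $\tilde F$ by $O(1/N)$ on the real axis. Round the real and imaginary parts of the remaining $O(L^{3/2})$ coefficients to multiples of $L^{-3}e^{-(x+T)/2}$, and divide the resulting trigonometric polynomial by $\omega$.

Doing this on every interval, we approximate $f_n$, $1\le n<N$, within $KL^{-3/2}n^{-1/2}$. The sum of the squared errors tends to zero. A bounded number of values suffices to approximate $f_0$ within $\frac12$.

For one interval, the logarithm of the number of possible roundings is at most

$$\sum_k\Big(ax+K\sqrt L-\frac{2\pi\psi|k|}P\Big)^++KL^{3/2}\le\frac{P\,(ax+K\sqrt L)^2}{2\pi\psi}+KL^{3/2}.$$

Since $P/T\to1$, the sum over $x$ is $(1+o(1))\,a^2L^3/(6\pi\psi)$. Finally let $\psi\uparrow\varphi$. □

For the converse we place modes alternately on the two edges of the sector. Let $b>0$, $\theta=\frac\pi2-\varphi$, and for $j=1,2,\dots$

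$$x_j=\sqrt{2\pi\varphi j/a},\qquad s_j=\exp\big(-x_j+(-1)^j\mathrm i\theta\big),\qquad b_j=b\,j^{-2}e^{-gx_j}.$$

Let $\xi_j$ be independent and uniformly distributed on the discs $|\xi-b_j|\le b_j$. Define

$$f_n=\operatorname{Re}\sum_j\xi_je^{-ns_j}.\tag{19}$$

Every realization belongs to $\mathscr D(\rho,g,4b)$, and the realizations tend to zero uniformly. If $\rho=1$, they are completely monotone.

**Lemma 4.** Uniformly in $y\in R^N$, the random sequence (19) satisfies

$$P(\|f-y\|_N\le L^2)\le\exp\big(-H_N+O(L^2\ln L)\big).$$

*Proof.* Let $\mathscr J=\{j:\ln L\le x_j\le L-2\ln L\}$. It has $d=O(L^2)$ elements. Condition on the $\xi_j$ with $j\notin\mathscr J$, and absorb their contribution in $y$. From now on all indices range in $\mathscr J$.

Since $|s_j|\ge L^2/N$, we have $\sum_{n\ge N}f_n^2\le1$ for large $N$. Extend $y$ by zeros. It then suffices to bound the probability $Q$ that $f$ lies within $r=L^2+1$ of $y$ in $\ell^2$.

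Let $f'$ be an independent copy of $f$, with coefficients $\xi_j'$. Put $\lambda_j=e^{-s_j}$ and $U_j^\pm=\frac12(\xi_j\pm\mathrm i\xi_j')$. Then

$$f_n+\mathrm if_n'=\sum_jU_j^+\lambda_j^n+\sum_j\overline{U_j^-}\,\bar\lambda_j^n.$$

The pairs $(U_j^+,U_j^-)$ are independent and have densities at most $Kb_j^{-4}$. Each $U_j^-$ lies in a disc of radius $b_j$.

If both copies are within $r$ of $y$, then $f+\mathrm if'$ is within $\sqrt2\,r$ of $(1+\mathrm i)y$. For fixed $U^-$, this confines $U^+$ to a set of volume at most $(2\pi r^2)^d/\Delta$, where $\Delta$ is the Gram determinant of the sequences $\{\lambda_j^n\}$ in $\ell^2$. Thus

$$Q^2\le\Delta^{-1}\prod_jKr^2b_j^{-2}=\Delta^{-1}\exp\Big(2g\sum_jx_j+O(L^2\ln L)\Big).\tag{20}$$

By Cauchy's determinant formula,

$$\Delta=\det\Big(\frac1{1-\lambda_j\bar\lambda_k}\Big)=\prod_j\frac1{1-|\lambda_j|^2}\ \prod_{j\ne k}\frac{|\sinh\frac12(s_j-s_k)|}{|\sinh\frac12(s_j+\bar s_k)|}.$$

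Here $1-|\lambda_j|^2\le2e^{-x_j}$. Since $|s_j|\le1/L$, replacing each $\sinh$ by its argument changes $\ln\Delta$ by $O(d^2L^{-2})=O(L^2)$. Therefore

$$\ln\Delta\ge\sum_jx_j-\sum_{j\ne k}\ln\frac{|s_j+\bar s_k|}{|s_j-s_k|}-O(L^2).$$

The summand of the double sum equals $G_0(x_k-x_j)$ if $k-j$ is even, and $G_1(x_k-x_j)$ if $k-j$ is odd, where

$$G_0(t)=\frac12\ln\frac{\cosh t-\cos2\varphi}{\cosh t-1},\qquad G_1(t)=\frac12\ln\frac{\cosh t+1}{\cosh t+\cos2\varphi}.$$

Both functions are even, nonnegative, decreasing in $|t|$, and bounded by $\ln\coth(|t|/2)$. Differentiation with respect to $\sigma$ verifies the identity

$$\int_{-\infty}^\infty\ln\frac{\cosh t-\cos\sigma}{\cosh t-1}\,dt=\sigma(2\pi-\sigma),\qquad0\le\sigma\le\pi.$$

It gives $\int G_0=2\varphi(\pi-\varphi)$ and $\int G_1=2\varphi^2$. So $\int(G_0+G_1)=2\pi\varphi$.

Fix $j$. The terms with $k=j\pm1$ are $O(\ln L)$, because $|x_k-x_j|\ge1/(KL)$. For the other terms, regard the index as a continuous variable, so that $dk=ax\,dx/(\pi\varphi)$. By monotonicity, each term is at most the mean of the same function over the index interval of length 2 adjoining $k$ on the side of $j$. For each parity these intervals do not overlap. Hence

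$$\sum_{k\ne j}\ln\frac{|s_j+\bar s_k|}{|s_j-s_k|}\le\frac a{2\pi\varphi}\int_{-\infty}^\infty(G_0+G_1)(t)\,(x_j+|t|)\,dt+O(\ln L)=ax_j+O(\ln L).$$

Insert this in (20). As $1-2g-a=a$, we obtain

$$2\ln Q\le-a\sum_jx_j+O(L^2\ln L)=-\frac{a^2}{\pi\varphi}\int_0^Lx^2\,dx+O(L^2\ln L).$$

The main term is $-2H_N$. □

## 4. Control without information on the modes

Let $\mathscr T(\alpha_0,\rho,g,B)$ be the set of $A$-valued sequences $\alpha_0+f$ with $f\in\mathscr D(\rho,g,B)$. We can now state the main result.

**Proposition 3.** Under Assumptions 1 and 2 there is a control $Z^*$ of the form (11), depending on none of $\alpha_0,\rho,g,B,N$, with the following properties. Let $\alpha_0$ satisfy Assumption 3, and let $0<\rho\le1$, $0\le g<\frac12$, $B>0$. Write $\mathscr T=\mathscr T(\alpha_0,\rho,g,B)$, and let $\Lambda$ be given by (2).

(a) For every $\beta\in\mathscr T$,

$$\limsup_{N\to\infty}\frac{R_N(Z^*,\beta)}{\ln^3N}\le\Lambda.$$

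(b) There is a probability distribution $\Pi$ on $\mathscr T$ such that, for every control $Z$, even one depending on $\alpha_0,\rho,g,B$ and $\Pi$,

$$\liminf_{N\to\infty}\frac{R_N(Z,\beta)}{\ln^3N}\ge\Lambda\qquad\text{for $\Pi$-almost all }\beta.$$

(c) If $g>0$, then as $N\to\infty$

$$\inf_Z\sup_{\beta\in\mathscr T}R_N(Z,\beta)\sim\sup_{\beta\in\mathscr T}R_N(Z^*,\beta)\sim\Lambda\ln^3N.$$

*Proof.* We construct $\nu$. Take rational $\rho',g'$ in the admissible ranges and positive integers $B',N$. Let $\mathscr U$ be the union of the sets $\mathscr T(\alpha,\rho',g',B')$ over $\alpha\in A$. Use Lemma 3 and a grid of mesh $N^{-1/2}$ for $\alpha$. They show that $\mathscr U$ contains a finite 4-net for $\|\cdot\|_N$ whose logarithmic cardinality is at most $(1+o(1))H_N'$. Here $H_N'$ is (18) computed for $\rho',g'$.

The members of $\mathscr U$ satisfy (10) for $n\ge n_1$, where $n_1$ depends only on $\rho'$ and $B'$. In each point of the net, replace the first $n_1$ terms by the term with index $n_1$. We obtain a finite subset of $\Gamma$ that is an $r$-net for $\mathscr U$, with $r$ independent of $N$.

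Let $\nu$ be a mixture of the uniform distributions on these nets. The weight of a net is proportional to $N^{-2}$ times a positive summable function of $(\rho',g',B')$. Let $Z^*$ be the control (11) for this $\nu$.

Choose $\rho'\le\rho$, $g'\le g$ and $B'\ge B$. Then $\mathscr T\subset\mathscr U$. Proposition 1 applies with $h_N=(1+o(1))H_N'$ to each one-element subfamily of $\mathscr T$, and to $\mathscr T$ itself if $g>0$. Letting $\rho'\to\rho$ and $g'\to g$, we obtain (a) and the upper bound in (c).

Next let $\Pi$ be the distribution of $\alpha_0+f$, with $f$ given by (19). Take $b$ so small that $4b\le B$ and $[\alpha_0-4b,\alpha_0+4b]\subset A$. Then $\Pi$ is carried by a regular subfamily of $\mathscr T$. By Lemma 4, Proposition 2 applies with $r_N=\ln^2N$ and $h_N\sim H_N$. For each $0<\varepsilon<1$ and large $N$ it gives

$$\sup_Z\ \Pi\{R_N(Z,\beta)\le(1-\varepsilon)\Lambda\ln^3N\}\le\exp(-\ln^3N/K_\varepsilon).$$

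This implies the lower bound in (c). The right side is summable in $N$, so (b) follows from the Borel–Cantelli lemma. □

The same control attains the best asymptotic distribution found in [9]. It needs no knowledge of the shape of the transient and no rate of decay.

**Corollary 1.** Under Assumptions 1–3, let $\beta\in\mathscr T(\alpha_0,\rho,0,B)$ for some $\rho$ and $B$. Then under $Z^*$

$$N^{-1/2}\Big(C_N-\sum_{n<N}\Theta(\beta_n)\Big)$$

converges in distribution to the normal law $N(0,\zeta)$ of [9, Proposition 6].

*Proof.* By Proposition 1 and (4), $Z_n^*-\mathbf z(X_n,\alpha_0)\to0$ almost surely. Under this condition $M_N/\sqrt N$ is asymptotically $N(0,\zeta)$, as shown in the proof of the proposition cited. By (7) and Proposition 3, $E|\sum_{n<N}\Phi_n|=O(\ln^3N)$. Now use (6). □

**Remark 1.** Suppose that $\beta_n=\alpha_0+b_0(n+1)^{-g}$ with $g>0$ known and $b_0$ in a known bounded set. This is an instance of the partial information of [9, Section 4]. Nets built from grids in $(\alpha_0,b_0)$ have $h_N=O(\ln N)$, so Proposition 1 gives a loss $O(\ln N)$. Not knowing the shape raises this to the order $\ln^3N$, with a constant independent of the amplitude bound $B$.

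**Remark 2.** For $\rho=1$ the transients (19) are completely monotone. So Proposition 3 remains true if $\mu$ is required to be a nonnegative measure on $(0,\infty)$, and then

$$\Lambda=\frac{\kappa\,(1-2g)^2}{6\pi^2J}.$$

As an example take $I=\{0,1\}$, $A\subset(0,1)$, $\boldsymbol Z=[0,1]$, $p(i,1;z,\alpha)=\alpha$ and $c(i,k;z,\alpha)=-(z-k)^2$. The loss is the cumulative squared error in forecasting the bias of a coin, and $\kappa/J=\alpha_0(1-\alpha_0)$.

**Remark 3.** Slowly decaying oscillations of period two, discussed in [9, Remark 2], are not of the form (16). They can be treated if $\alpha_0$ is known and the chain is aperiodic. Let $\beta_n=\alpha_0+(-1)^nf_n$, where $f\in\mathscr D(\rho,g,B)$ and $\alpha_0\pm B\in A$. Adjoin the parity of $n$ to the state, and regard $f_n\in[-B,B]$ as the parameter. The enlarged chain has the same $J$, and it inherits Assumptions 1–3 at the parameter value 0, provided its own constant $\kappa$ is positive. Proposition 3 then holds with that constant.
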